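# SUPPORT SEPARATION THEOREMS FOR FINITELY MANY CONVEX SETS WITHOUT SOLIDITY AND THEIR APPLICATIONS

Claude

*Autonomous unpublished manuscript*

Let $A_1,\dots,A_n$ be nonempty convex sets in a real Hausdorff locally convex space and let $x_0$ be a point. When does one nonzero continuous linear functional $\psi$ satisfy $\psi(x_0)=\sup\psi(A_i)$ for all $i$? We give a sufficient condition on recession cones which requires neither boundedness nor interior points. For $n=1$ it extends the support separation theorem of Tran Quoc Chien to nonsolid sets. We also give a necessary and sufficient condition, valid when $x_0$ lies outside the closed convex hull of the sets and the recession cone of this hull is not a subspace of codimension at most $n$. As applications we prove a conjecture of Mangolte and Raffalli on common tangent hyperplanes of compact sets, and determine the closed convex sets for which surrogate reverse duality holds for all lower semicontinuous objectives.

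## 1. INTRODUCTION

A point $x_0$ outside a nonempty closed convex set $A$ in a locally convex space $X$ can always be separated from $A$ by a closed hyperplane. Duality for reverse convex problems needs more, namely a nonzero $\psi\in X^*$ with $\psi(x_0)=\sup\psi(A)$.

Singer [16, 17] obtained such functionals in normed spaces under additional assumptions. Chien [9, Theorem 2.1] obtained them for bounded $A$ in any Hausdorff locally convex space of dimension at least two. For unbounded sets, with $C_A$ denoting the recession cone, the main result of that paper is the following [9, Theorem 2.6]:

*The functional exists if $\operatorname{co}(x_0,A)$ is solid (has interior points), $C_A$ contains no hyperplane, and $A\not\subset x_0+\operatorname{int}C_A$.*

An example in [9] shows that the last condition is not necessary. Thus nonsolid unbounded sets, and an exact criterion, were left untreated. We deal with both, as the case $n=1$ of a wider question:

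*Given convex sets $A_1,\dots,A_n$ and a point $x_0$, is there a nonzero $\psi\in X^*$ with $\psi(x_0)=\sup\psi(A_i)$ for every $i$?*

For compact sets in $\mathbb R^d$ this is the problem of common tangent hyperplanes. Bisztriczky [2], Cappell et al. [7], Lewis, von Hohenbalken and Klee [12], and Castillo, Doolittle and Samper [8] solve it for *strongly separated* families, in which each subfamily can be strictly separated from the remaining sets. Mangolte and Raffalli [13] give another sufficient condition, which also forces the sets to be disjoint. They ask for a necessary and sufficient condition, and conjecture a sufficient one that allows overlaps.

Our main results are Theorem 2.3, the sufficient condition, and Theorem 2.4, the exact criterion. In both, the sets may be unbounded, overlapping and nonsolid. For one set, Corollary 2.5 removes solidity from Chien's theorem, with the quasi-interior of $C_A$ in place of its interior. In Banach spaces the resulting condition is exactly the one under which the supremum can also be attained (Theorem 2.7). Without attainment no equally simple condition can be exact, because in $\mathbb R^4$ the admissible points $x_0$ may form a non-Borel set (Theorem 2.10).

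Several ideas come from earlier work. The intermediate value argument for support functions and the use of a section of the cone over $A$ appear in [9]. Fixed points were applied to common supports in [12], and the Poincaré–Miranda theorem was used to weaken separation hypotheses in ham sandwich problems in [5, 6]. Sets contained in a translate of their recession cone, which are the exceptional ones here, occur in Zaffaroni's study of gauges [15]. The step that makes the topological argument work in our generality is Lemma 2.1. It keeps the functional away from zero and confines it to finitely many simplices, on which support functions are continuous.

Section 3 treats common tangents and the conjecture of [13]. Section 4 returns to duality.

## 2. SIMULTANEOUS SUPPORT SEPARATION THEOREMS

Throughout, $X$ is a real Hausdorff locally convex space, $\theta$ denotes the origin, and cones contain $\theta$. For nonempty $A\subset X$ put
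$$\sigma_A(\varphi)=\sup\varphi(A),\qquad b(A)=\{\varphi\in X^*\mid\sigma_A(\varphi)<\infty\}.$$
Suppose that $A$ is closed and convex. It is the intersection of the half-spaces $\{\varphi\le\sigma_A(\varphi)\}$, so its recession cone $C_A$ and its lineality space $L_A=C_A\cap(-C_A)$ are
$$C_A=\{u\mid\varphi(u)\le0\ \ \forall\varphi\in b(A)\},\qquad L_A=\{u\mid\varphi(u)=0\ \ \forall\varphi\in b(A)\}.\tag{2.1}$$
We shall use two consequences.

(A) If $b(A)$ is a linear subspace of finite dimension $r$, then $C_A$ is a linear subspace of codimension $r$.

(B) If $A\ne X$, then $A$ contains a hyperplane if and only if $b(A)$ spans a line $\mathbb R\chi$. In that case $A$ is the inverse image of a closed interval under $\chi$, and $\psi(x_0)\ne\sigma_A(\psi)$ for all $x_0\notin A$ and $\psi\ne\theta$.

The *quasi-interior* $\operatorname{qi}K$ of a closed convex cone $K$ consists of the points $u\in K$ such that $\varphi(u)<0$ for every nonzero $\varphi\in X^*$ that is nonpositive on $K$ (cf. [3]). It equals $\operatorname{int}K$ when $K$ is solid.

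Now let $N=\{1,\dots,n\}$, let $A_1,\dots,A_n\subset X$ be nonempty convex sets, and let $U$ be the closed convex hull of their union. A *solution at $x_0$* is a nonzero $\psi\in X^*$ such that
$$\psi(x_0)=\sup\psi(A_i)\qquad\forall i\in N.\tag{2.2}$$
The letters $I,J$ denote disjoint, possibly empty, subsets of $N$.

**2.1. Lemma.** To each nonempty face $Q$ of $[0,1]^n$, including the cube itself, assign a convex cone $\Gamma_Q$ in a fixed real vector space. Assume that $\Gamma_{Q'}\subset\Gamma_Q$ whenever $Q'\subset Q$, and that no $\Gamma_Q$ is a linear subspace of dimension at most $\dim Q$. Then there is a map $\Phi$ on the cube, affine on each simplex of the barycentric subdivision, such that
$$\Phi(Q)\subset\Gamma_Q\setminus\{\theta\}\qquad\text{for every face }Q.$$

Proof. We choose $v_Q\in\Gamma_Q$ in order of increasing dimension of $Q$.

(i) If $\Gamma_Q$ is not a subspace, choose $v_Q$ with $-v_Q\notin\Gamma_Q$.

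(ii) If $\Gamma_Q$ is a subspace, its dimension exceeds $\dim Q$. A chain of proper faces of $Q$ has at most $\dim Q$ members, so the vectors already assigned to it span a proper subspace of $\Gamma_Q$. The empty chain spans $\{\theta\}$. Choose $v_Q$ outside these finitely many subspaces.

Let $\Phi$ take the value $v_Q$ at the centre of $Q$, and extend it affinely to the simplices of the subdivision. These simplices correspond to chains of faces, and $Q$ is the union of those whose chains consist of faces of $Q$. Hence $\Phi(Q)\subset\Gamma_Q$.

Suppose that a convex combination of the vectors of some chain vanishes. Let $Q$ be the largest face with a positive coefficient. Then $-v_Q$ is a nonnegative combination of the vectors of a chain of proper faces of $Q$. So it lies in $\Gamma_Q$ and in the span of those vectors, contrary to (i) or (ii). □

**2.2. Lemma.** Let $q$ be a seminorm on $X^*$, possibly zero. Let $\Lambda_1,\dots,\Lambda_n\subset X^*$ be convex cones with $\sigma_{A_j}\ge-q$ on $\Lambda_j$. Assume that none of the cones
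$$\Gamma_{I,J}=\{\varphi\in b(U)\mid\sigma_{A_i}(\varphi)\le0\ \ \forall i\in I,\quad\varphi\in\Lambda_j\ \ \forall j\in J\}\tag{2.3}$$
is a linear subspace of dimension at most $n-|I|-|J|$. Then there is a nonzero $\psi\in X^*$ with
$$-q(\psi)\le\sigma_{A_i}(\psi)\le0\qquad\forall i\in N.$$

Proof. Assign $\Gamma_{I,J}$ to the face $\{t\mid t_i=0\ \forall i\in I,\ t_j=1\ \forall j\in J\}$, whose dimension is $n-|I|-|J|$. Take $\Phi$ from Lemma 2.1 and put
$$h_i(t)=\sigma_{A_i}(\Phi(t))+t_i\,q(\Phi(t)).$$

On each simplex of the subdivision, $\sigma_{A_i}\circ\Phi$ is a finite-valued supremum of affine functions. It is therefore convex and lower semicontinuous there. A finite convex function on a simplex is also upper semicontinuous [14, Theorem 10.2]. The function $q\circ\Phi$ is continuous, because $\Phi$ maps continuously into a finite-dimensional space. Thus $h_i$ is continuous on the cube.

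By (2.3), $h_i\le0$ where $t_i=0$, and $h_i\ge0$ where $t_i=1$. The Poincaré–Miranda theorem [11] states that $n$ continuous functions on $[0,1]^n$ with these signs have a common zero $t$. Take $\psi=\Phi(t)$. □

Given $x_0\in X$ and points $a_i\in A_i$, let $P_{I,J}$ be the convex cone generated by the sets $A_i-x_0$ $(i\in I)$ and the vectors $x_0-a_j$ $(j\in J)$. Put
$$W_{I,J}=\overline{U+P_{I,J}}.$$

**2.3. Theorem.** Suppose that the points $a_i\in A_i$ can be chosen so that, for all disjoint $I,J\subset N$, the recession cone of $W_{I,J}$ is not a linear subspace of codimension at most $n-|I|-|J|$. Then there is a solution at $x_0$.

Proof. Translate so that $x_0=\theta$. Put $q=0$ and $\Lambda_j=\{\varphi\mid\varphi(a_j)\ge0\}$. A functional is bounded above on $W_{I,J}$ exactly when it is bounded above on $U$ and nonpositive on $P_{I,J}$. Hence $b(W_{I,J})=\Gamma_{I,J}$. By (A), Lemma 2.2 applies. □

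To obtain an exact criterion we replace the points $a_j$ by sets. Call $T\subset X$ *adjacent* to $A$ if $\theta\in\overline{T-A}$. In a normed space this means that the two sets are at distance zero.

**2.4. Theorem.** Suppose that $x_0\notin U$ and that $C_U$ is not a linear subspace of codimension at most $n$. The following are equivalent.

(i) There is a solution at $x_0$.

(ii) There are sets $T_j$ adjacent to $A_j$ $(j\in N)$ such that, for each nonempty $J\subset N$, some $\varphi_J\in b(U)$ satisfies
$$\varphi_J\le\varphi_J(x_0)\ \text{ on }\bigcup_{i\notin J}A_i,\qquad\varphi_J>\varphi_J(x_0)\ \text{ on }\bigcup_{j\in J}T_j.$$

The sets $T_j$ may be taken countable.

Proof. Let $x_0=\theta$. Given a solution $\psi$, choose $w$ with $\psi(w)=1$ and $a_{jk}\in A_j$ with $\psi(a_{jk})>-1/k$. Then (ii) holds with $T_j=\{a_{jk}+w/k\mid k\ge1\}$ and $\varphi_J=\psi$.

Conversely, assume (ii). Put $q=0$ and $\Lambda_j=\{\varphi\mid\varphi\ge0\text{ on }T_j\}$. Adjacency gives $\sigma_{A_j}\ge0$ on $\Lambda_j$. We check the cones (2.3).

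If $J\ne\emptyset$, then $\Gamma_{I,J}$ contains $\varphi_J$ but not $-\varphi_J$. If $J=\emptyset$ and $I\ne\emptyset$, choose $\varphi$ with $\sigma_U(\varphi)<0$; then $\Gamma_{I,J}$ contains $\varphi$ but not $-\varphi$. Finally, $\Gamma_{\emptyset,\emptyset}=b(U)$ is not a subspace of dimension at most $n$, by (A). Lemma 2.2 gives (i). □

For the rest of this section $n=1$ and $A=A_1$ is closed. By (B), nothing is lost in excluding sets that contain a hyperplane.

**2.5. Corollary.** Let $A$ be a nonempty closed convex set containing no hyperplane, and let $x_0\notin A$. There is a solution at $x_0$ whenever
$$A\not\subset x_0+\operatorname{qi}C_A.\tag{2.4}$$

Proof. Let $x_0=\theta$. We verify the three conditions of Theorem 2.3. The recession cone of $W_{\emptyset,\emptyset}=A$ is not a subspace of codimension at most one. Separation of $\theta$ from $A$ gives $W_{\{1\},\emptyset}\ne X$.

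It remains to find $a\in A$ and a nonzero $\varphi\in b(A)$ with $\varphi(a)\ge0$, for then $a_1=a$ gives $W_{\emptyset,\{1\}}\ne X$. If $A\not\subset C_A$, they exist by (2.1). If $A\subset C_A$, take $a\in A\setminus\operatorname{qi}C_A$. Some nonzero $\varphi$ vanishes at $a$ and is nonpositive on $C_A$, hence on $A$. □

To study attainment we take a section of the cone over $A$. The hyperplane used for this in [9] lies between $x_0$ and $A$, and that section need not be closed. The following one always is.

**2.6. Lemma.** Let $A$ be a nonempty closed convex set with $\theta\notin A$, and let $f\in X^*$ satisfy $0<\sigma_A(f)<\infty$. Put
$$G=\bigcup_{t>0}tA,\qquad S=G\cap\{f=1\}.$$

(a) $S$ is nonempty, closed and convex, and $L_S\subset L_A$.

(b) For $g\in b(S)$, the functional $\psi_g=g-\sigma_S(g)f$ satisfies $\sup\psi_g(A)=0$. This supremum is attained if $g$ attains its supremum on $S$.

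Proof. (a) The set $G$ is stable under sums and positive multiples, so $S$ is convex. It is nonempty since $\sigma_A(f)>0$. Choose $\varphi\in X^*$ with $\varphi\ge1$ on $A$. If $s=ta\in S$ with $t>0$ and $a\in A$, then
$$1/\sigma_A(f)\le t\le\varphi(s).\tag{2.5}$$
Let a net $t_\alpha a_\alpha$ in $S$ converge to $s$. By (2.5), along a subnet $t_\alpha\to t\in(0,\infty)$. Then $a_\alpha\to s/t\in A$, so $s\in S$.

Let $u\in L_S$ and $s\in S$. Since $\varphi>0$ on $s+\mathbb Ru$, we have $\varphi(u)=0$. For $\chi\in b(A)$, (2.5) now gives
$$\chi(s+\lambda u)\le\varphi(s)\max\{\sigma_A(\chi),0\}\qquad\forall\lambda\in\mathbb R.$$
Hence $\chi(u)=0$, and $u\in L_A$ by (2.1).

(b) We have $\sup\psi_g(S)=0$, so $\psi_g\le0$ on $G\cap\{f>0\}$. Choose $s_k\in S$ with $\psi_g(s_k)\to0$. For $a\in A$ and fixed $\lambda>|f(a)|$, the point $a+\lambda s_k$ lies in $G\cap\{f>0\}$. Letting $k\to\infty$ gives $\psi_g(a)\le0$.

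Write $s_k=a_k/f(a_k)$ with $a_k\in A$ and $0<f(a_k)\le\sigma_A(f)$. Then $\psi_g(a_k)\to0$, so $\sup\psi_g(A)=0$. If $g$ attains its supremum on $S$, we can take $\psi_g(s_1)=0$, and then $\psi_g(a_1)=0$. □

Say that $X$ has the *support property* if on every nonempty closed convex proper subset of $X$ some nonzero element of $X^*$ attains its supremum. Every real Banach space has this property, by the Bishop–Phelps theorem [1].

**2.7. Theorem.** Let $A$ be a nonempty closed convex set containing no hyperplane, and let $x_0\notin A$.

(a) Suppose that $X$ has the support property or that $\operatorname{co}(x_0,A)$ is solid. Then a nonzero $\psi\in X^*$ with $\psi(x_0)=\max\psi(A)$ exists if and only if (2.4) holds.

(b) For arbitrary $X$, suppose that $A\not\subset x_0+C_A$. Then the common kernel $Z$ of all solutions at $x_0$ contains $L_A$, and $\dim Z/L_A\le1$. In particular, if $A$ contains no line, the corresponding hyperplanes through $x_0$ intersect in at most a line.

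Proof. Let $x_0=\theta$.

(a) If $\psi\neq\theta$ and $\psi(a)=\max\psi(A)=0$ with $a\in A$, then $\psi\le0$ on $C_A$, so $a\notin\operatorname{qi}C_A$.

Conversely, assume (2.4). If $A\subset C_A$, the functional found at the end of the proof of Corollary 2.5 has maximum zero on $A$. Otherwise (2.1) provides $f$ as in Lemma 2.6. The set $S$ is not all of $H=\{f=1\}$, since $L_S\subset L_A$ and $A$ contains no hyperplane. Fix $s_0\in S$. Then
$$S'=S+\mathbb Rs_0=\{x\mid x+(1-f(x))s_0\in S\}$$
is a closed convex proper subset of $X$.

If $\operatorname{co}(\theta,A)$ is solid, so is $G$. Its interior is dense in $G$ and invariant under dilations, so it meets $H$. Then $S'$ is solid and is supported at each of its boundary points. Thus, under either hypothesis, some $g\ne\theta$ attains its supremum on $S'$.

Necessarily $g(s_0)=0$. Hence $g$ attains its supremum on $S$ and is not a multiple of $f$. By Lemma 2.6, $\psi_g$ is the required functional.

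(b) Solutions lie in $b(A)$, so $L_A\subset Z$. Take $f$ and $S$ as above, and let $u\in Z\cap\ker f$. For each $g\in b(S)$ the functional $\psi_g$ is zero or a solution, whence $g(u)=\psi_g(u)=0$. Thus $u\in L_S\subset L_A$. □

**2.8. Remark.** Corollary 2.5 contains both existence theorems of [9]. For bounded $A$ and $\dim X\ge2$ its hypotheses are automatic. If $\operatorname{co}(x_0,A)$ is solid and (2.4) fails, then $x_0+C_A$ contains that solid set, so $A\subset x_0+\operatorname{int}C_A$.

One cannot simply delete solidity from Chien's theorem. Take $X=\ell_2$, $e=(2^{-k})_{k\ge1}$ and $A=e+\ell_2^+$. The cone $C_A=\ell_2^+$ has empty interior and contains no hyperplane. Yet $\sigma_A(\psi)=\psi(e)<0$ for all nonzero $\psi\in b(A)$, so there is no solution at $\theta$.

**2.9. Remark.** The codimension $n$ in Theorems 2.3 and 2.4 cannot be lowered. Let $X=\mathbb R^n$, $x_0=\theta$ and $A_i=T_i=\{e_i\}$, where the $e_i$ form a basis. There is no solution. All the conditions hold except the one on $C_U=\{\theta\}$, whose codimension is exactly $n$.

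The support property, which fails in some spaces [4], is also necessary for the equivalence in Theorem 2.7(a) to hold for all $A$ and $x_0$. Indeed, assume that equivalence, and let $A\ne X$ be nonempty, closed and convex. If $A$ contains a hyperplane, it has a support point by (B). Otherwise take independent $\chi_1,\chi_2\in b(A)$ and $a\in A$. Choose $x_0$ with $\chi_1(x_0)>\sigma_A(\chi_1)$ and $\chi_2(x_0)<\chi_2(a)$. Then $x_0\notin A$ and $a\notin x_0+C_A$, so $A$ has a support point.

In finite dimension, the points $x_0$ satisfying (2.4) form the $\sigma$-compact set $A-(X\setminus\operatorname{int}C_A)$. The next theorem shows that no condition defining a Borel set can replace the one in Theorem 2.4.

**2.10. Theorem.** There is a closed convex set $A\subset\mathbb R^4$ for which the points $x_0\notin A$ admitting a solution do not form a Borel set.

Proof. Let $B$ be the closed unit ball of $\mathbb R^3$. There is a closed subset of $(-1,1)\times\mathbb N^{\mathbb N}$ whose projection $Y\subset(-1,1)$ is not Borel [10, §14]. The space $\mathbb N^{\mathbb N}$ embeds in the circle as a $G_\delta$ set. Using height and longitude as coordinates, we obtain a $G_\delta$ subset $E$ of the unit sphere with $\{u_3\mid u\in E\}=Y$.

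Write $B\setminus E=\bigcup_{k\ge1}E_k$ with $E_k$ closed, and put $w=\sum_k2^{-k}\mathbf 1_{E_k}$. This function is upper semicontinuous, takes values in $[0,1]$, and vanishes exactly on $E$. For $u\in B$ and $(y,t)\in\mathbb R^3\times\mathbb R$ define
$$g(u)=u_3^2+w(u),\qquad\varphi_u(y,t)=\langle u,y\rangle+t,$$
and let
$$A=\{x\in\mathbb R^4\mid\varphi_u(x)\ge g(u)\ \ \forall u\in B\}.$$
The set $A$ contains $(\theta,2)$ and has recession cone $\{t\ge|y|\}$. Hence every nonzero element of $b(A)$ is a negative multiple of some $\varphi_u$.

Clearly $\inf\varphi_u(A)\ge g(u)$. Equality holds when $|u|=1$. To see this, let $r>g(u)$. Since $g<r$ near $u$ and $g$ is bounded, for large $\lambda$ we have $r+\lambda(1-\langle v,u\rangle)\ge g(v)$ for all $v\in B$. Thus $(-\lambda u,r+\lambda)\in A$, and $\varphi_u$ equals $r$ at this point.

For $x_s=(0,0,2s,-s^2)$ we have
$$g(u)-\varphi_u(x_s)=(u_3-s)^2+w(u).$$
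Taking $u=\theta$ shows that $x_s\notin A$. Moreover, $\inf\varphi_u(A)=\varphi_u(x_s)$ exactly when $u\in E$ and $u_3=s$. So there is a solution at $x_s$ if and only if $s\in Y$. As $s\mapsto x_s$ is continuous, the assertion follows. □

## 3. AN APPLICATION TO COMMON TANGENT HYPERPLANES

An *outer common tangent* of compact sets in $\mathbb R^d$ is a hyperplane which meets each of them and has all of them in one of its closed half-spaces. For compact sets, the sets $T_j$ of Theorem 2.4 can be replaced by single points.

**3.1. Theorem.** Let $2\le n\le d$ and let $B_1,\dots,B_n\subset\mathbb R^d$ be nonempty compact convex sets. The following are equivalent.

(i) The sets have an outer common tangent.

(ii) For every $\varepsilon>0$ there are points $b_j$ with $\operatorname{dist}(b_j,B_j)\le\varepsilon$ such that
$$\operatorname{co}\{b_j\mid j\in J\}\cap\operatorname{co}\bigcup_{i\in I}B_i=\emptyset\tag{3.1}$$
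for every partition of $N$ into nonempty sets $I,J$.

If all $B_i$ are solid, they are also equivalent to the following.

(iii) There are points $b_j\in B_j$ such that, for every such partition,
$$\operatorname{co}\{b_j\mid j\in J\}\cap\operatorname{int}\operatorname{co}\bigcup_{i\in I}B_i=\emptyset.$$

Proof. Under (i), points of contact satisfy (iii). Moving them slightly into the open half-space that misses the $B_i$ gives (ii).

For the converses take $X=\mathbb R^{d+1}$ and $A_i=B_i\times\{1\}$. Identify $X^*$, with its Euclidean norm, with the space of affine functions $\ell$ on $\mathbb R^d$. Put $\Lambda_j=\{\ell\mid\ell(b_j)\ge0\}$.

The cone $\Gamma_{\emptyset,\emptyset}=X^*$ has dimension $d+1>n$. If exactly one of $I,J$ is empty, $\Gamma_{I,J}$ contains exactly one of the constants $\pm1$. If neither is empty, separate the points $b_j$ $(j\in J)$ from the sets $B_i$ $(i\notin J)$. This gives a nonzero $\ell\in\Gamma_{I,J}$, and $-\ell\notin\Gamma_{I,J}$: under (ii) the separation can be made strict, and under (iii) $\ell$ cannot vanish on a solid set. So the cones satisfy the assumption of Lemma 2.2.

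Under (iii), apply that lemma with $q=0$. Under (ii), apply it with $q(\ell)=\varepsilon\|\ell\|$. After normalization this gives $\ell_\varepsilon$ of norm one with
$$-\varepsilon\le\max\ell_\varepsilon(B_i)\le0\qquad\forall i\in N,$$
and we take a cluster point as $\varepsilon\to0$. In both cases we obtain $\ell\ne\theta$ with $\max\ell(B_i)=0$ for all $i$. This $\ell$ is not constant, and $\{\ell=0\}$ is an outer common tangent. □

The case $n=d$ of the next statement proves Conjecture 12 of Mangolte and Raffalli [13]. The conjecture also assumes that the sets are connected, and it does not require them to lie on one side of the hyperplane.

**3.2. Corollary.** Let $2\le n\le d$ and let $S_1,\dots,S_n\subset\mathbb R^d$ be nonempty compact sets. Let $R_j$ be the union of all $(n-2)$-dimensional flats that meet $\operatorname{co}S_i$ for every $i\ne j$. If $S_j\not\subset\operatorname{int}R_j$ for every $j$, then the sets have an outer common tangent.

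Proof. Put $B_i=\operatorname{co}S_i$. Let $R_j(\delta)$ be the union of the $(n-2)$-flats at distance at most $\delta$ from every $B_i$, $i\ne j$. The $B_i$ are compact, and so is the space of $(n-2)$-flats through a given point. Hence $\bigcap_{\delta>0}R_j(\delta)=R_j$.

Given $\varepsilon>0$, put $\delta_1=\varepsilon$. For $j=1,\dots,n$ in turn, use the hypothesis to choose $b_j\notin R_j$ with $\operatorname{dist}(b_j,B_j)\le\delta_j$. Then choose $\delta_{j+1}\in(0,\delta_j]$ with
$$b_j\notin R_j(\delta_{j+1}).\tag{3.2}$$

Suppose that (3.1) fails for a partition $I,J$. Then two convex combinations coincide:
$$\sum_{j\in J}\lambda_jb_j=\sum_{i\in I}\mu_ic_i,\qquad c_i\in B_i.$$
Let $r$ be the least index in $J$ with $\lambda_r>0$. The point $b_r$ lies in the affine hull of the $c_i$ and the $b_j$ with $j\in J$, $j>r$. Add one point of $B_j$ for each $j\in J$, $j<r$. The resulting $n-1$ points lie in an $(n-2)$-flat. This flat contains $b_r$ and is within $\delta_{r+1}$ of every $B_i$, $i\ne r$, contrary to (3.2).

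By Theorem 3.1 the $B_i$ have an outer common tangent. A hyperplane supporting $\operatorname{co}S_i$ meets $S_i$, which finishes the proof. □

**3.3. Remark.** Theorem 3.1 gives, for outer tangents, the necessary and sufficient condition asked for in [13]. A strongly separated family satisfies (3.1) for *every* choice of $b_j\in B_j$, whereas one choice is enough. For strongly separated convex bodies, [7, 8] also determine the topology of the set of tangents; our results concern existence only.

## 4. AN APPLICATION TO SURROGATE REVERSE DUALITY

Write $v\ll y$ if $v_i<y_i$ for all $i$. For $Y\subset(-\infty,+\infty]^m$ put
$$Y^\downarrow=\{v\in\mathbb R^m\mid v\ll y\text{ for some }y\in Y\}.$$
Let $\operatorname{Sup}Y$ be the set of componentwise maximal elements of
$$\{u\in(-\infty,+\infty]^m\mid\{u\}^\downarrow\subset Y^\downarrow\}.$$
For such $Y$ this is the supremum used in [9], and it depends only on $Y^\downarrow$. Each element of $Y$ is dominated by an element of $\operatorname{Sup}Y$ [9, Lemma 3.2]. Hence $(\operatorname{Sup}Y)^\downarrow=Y^\downarrow$.

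Let $A\ne X$ be nonempty, closed and convex, and put $C=X\setminus A$. For nonzero $\psi\in X^*$ let $\Delta_\psi=\{x\mid\psi(x)=\sup\psi(A)\}$, and let $\Delta$ be the union of these sets. *Strong reverse duality* for $F:X\to(-\infty,+\infty]^m$ means that
$$\operatorname{Sup}F(C)=\operatorname{Sup}\bigcup_{\psi\ne\theta}\operatorname{Sup}F(\Delta_\psi).\tag{4.1}$$
By the preceding paragraph, the right side equals $\operatorname{Sup}F(\Delta)$.

**4.1. Theorem.** Let $A\ne X$ be nonempty, closed and convex.

(a) $C\subset\Delta$ if and only if $A$ contains no hyperplane and, in addition, either $\operatorname{qi}C_A=\emptyset$ or $A$ lies in no translate of $C_A$.

(b) Equality (4.1) holds for all $m$ and all $F$ with lower semicontinuous components if and only if $A$ contains no hyperplane and, in addition, either $\operatorname{int}C_A=\emptyset$ or $A$ lies in no translate of $C_A$. Otherwise it fails for a continuous concave scalar $F$.

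Proof. If $A$ contains a hyperplane, then $C\cap\Delta=\emptyset$ by (B). If $A\subset z+C_A$ and $e\in\operatorname{qi}C_A$, every nonzero $\psi\in b(A)$ satisfies $\sigma_A(\psi)\le\psi(z)<\psi(z-e)$. Since such $\psi$ exist,
$$z-\operatorname{qi}C_A\subset C\setminus\Delta.\tag{4.2}$$
On the other hand, if $A$ contains no hyperplane, Corollary 2.5 gives
$$A\subset x+\operatorname{qi}C_A\qquad\forall x\in C\setminus\Delta.\tag{4.3}$$
These three facts prove (a).

Assume the condition in (b), and fix $a\in A$. By (4.3), either $C\setminus\Delta$ is empty, or it lies in $a-C_A$ and this set has empty interior. Since $C$ is open, $C\subset\overline\Delta$. Also $\Delta$ misses $\operatorname{int}A$, so $\overline\Delta=\overline C$. For $v\in\mathbb R^m$, the open set $\{x\mid v\ll F(x)\}$ therefore meets $C$ exactly when it meets $\Delta$. Thus $F(C)^\downarrow=F(\Delta)^\downarrow$, which gives (4.1).

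If the condition fails, (B) or (4.2) shows that $C\setminus\Delta$ has an interior point $x_1$. Choose a continuous seminorm $p$ with $p(x-x_1)\ge1$ on $\Delta$, and put $F(x)=-p(x-x_1)$. Then $\sup F(C)=0$ and $\sup F(\Delta)\le-1$. □

**4.2. Remark.** Theorems 3.9 and 3.10 of [9] give sufficient conditions for (4.1) when $A$ is bounded or solid. For closed $A$, Theorem 4.1 needs neither assumption, and its conditions are also necessary.
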